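\documentclass[11pt, a4paper]{article}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\begin{document}

\title{A Short Proof of Nonsingularity for the Effective Extreme Learning Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The effective extreme learning machine of Wang, Cao and Yuan rests on the following theorem: for $n$ distinct samples and a nonzero activation function vanishing at infinity, there are $n$ hidden nodes whose output matrix $\mathbf{H}$ is nonsingular. The usual proofs begin by finding a line on which the samples have distinct projections. This paper removes that step. Each sample, multiplied by a common large number, serves as the weight of its own node, and Pythagoras' theorem shows that only the diagonal term of $\det\mathbf{H}$ survives in the limit. The proof needs no projection, no sorting and no estimate. For the Gaussian and logistic activation functions we also give an explicit multiplier.
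\end{abstract}

\section{Introduction}

The extreme learning machine (ELM) of Huang, Zhu and Siew \cite{HZS} trains a single-hidden layer feedforward neural network (SLFN) by drawing its hidden nodes at random and solving a linear system for the output weights. The matrix $\mathbf{H}$ of this system may be rank deficient. Wang, Cao and Yuan \cite{WCY} therefore introduced the effective extreme learning machine (EELM), whose nodes are computed from the samples. Their main result \cite[Theorem~2.3]{WCY} states that, for a positive activation function tending to $0$ at $\pm\infty$, the nodes can be chosen so that the square matrix $\mathbf{H}$ is nonsingular.

Results of this kind have a long history. In 1998, Huang and Babri \cite{HB} treated bounded nonlinear activation functions with a limit at one infinity. Pinkus \cite[Theorem~5.1]{Pinkus} treated continuous nonpolynomial ones. Nguyen and Hein \cite{NH} obtained a version for deep networks by expanding a determinant over permutations and letting a scale parameter tend to infinity. These proofs all reduce the problem to one dimension, by means of a vector $W$ whose inner products with the samples are distinct. The same step opens the recent proof in \cite[Appendix~B.4]{CLKL}. Usually $W$ comes from the fact that finitely many hyperplanes cannot cover $\mathbb{R}^d$. In \cite{WCY} it is built from a lexicographical order and powers of ten, which takes a separate theorem.

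Another line of work uses the samples themselves as weights. Zhu, Miao and Qing \cite{ZMQ} studied this choice experimentally, with random biases. Closest to the present paper, Kawaguchi and Huang \cite[proof of Theorem~1]{KH} proved a rank statement for increasing activation functions using the weights $kX_i$ and, up to a common shift, the biases $-k\|X_i\|^2$. Their argument is by diagonal dominance, and it assumes that $X_i\cdot X_j<\|X_i\|^2$ whenever $i\neq j$. This forces every sample to be a vertex of the convex hull of the data.

This paper shows that such weights work for arbitrary distinct samples, so that the reduction to one dimension is unnecessary. The form of the weights is that of \cite{KH}, and the limit in the determinant expansion is used as in \cite{NH}. What we add is the observation that Pythagoras' theorem, summed along a permutation, eliminates every nondiagonal term. The summed identity is itself classical: it underlies the cyclic monotonicity, in the sense of Rockafellar \cite{Rock}, of the gradient of $\|X\|^2/2$.

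Section~2 contains the proof, followed by a quantitative supplement on which the proof does not depend. Section~3 states the resulting algorithm and its cost. Section~4 compares the argument with earlier ones.

\section{Linear system of the network and its nonsingularity}

An SLFN with $N$ hidden nodes and activation function $g$ computes
\begin{equation*}
G_N(X)=\sum_{i=1}^{N}\beta_i\, g(W_i\cdot X+b_i),
\end{equation*}
where $W_i\in\mathbb{R}^d$ are the input weights, $b_i\in\mathbb{R}$ the biases and $\beta_i$ the output weights. For samples $(X_j,t_j)$, $j=1,\dots,n$, the conditions $G_N(X_j)=t_j$ form a linear system $\mathbf{H}\beta=T$. Its matrix, the hidden layer output matrix, is
\begin{equation*}
\mathbf{H}=(h_{ji})_{n\times N},\qquad h_{ji}=g(W_i\cdot X_j+b_i).
\end{equation*}
In this section $N=n$, and $\|\cdot\|$ denotes the Euclidean norm.

\medskip
\textbf{Theorem~2.1.}~~\emph{Let $g:\mathbb{R}\to\mathbb{R}$ tend to $0$ at $\pm\infty$, and let $x_0$ be any point with $g(x_0)\neq0$. For distinct $X_1,\dots,X_n\in\mathbb{R}^d$ and $k>0$, put}
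\begin{equation}\label{eq:weights}
W_i=kX_i,\qquad b_i=x_0-k\|X_i\|^2\qquad(i=1,\dots,n).
\end{equation}
\emph{Then $\det\mathbf{H}\to g(x_0)^n$ as $k\to\infty$. In particular, $\mathbf{H}$ is nonsingular for all sufficiently large $k$.}

\medskip
\textbf{Proof.}~~The entry $h_{ji}=g\big(x_0+k\,X_i\cdot(X_j-X_i)\big)$ equals $g(x_0)$ if $X_i\cdot(X_j-X_i)=0$, and tends to $0$ otherwise. Hence, in
\begin{equation*}
\det\mathbf{H}=\sum_{\sigma\in S_n}\operatorname{sgn}(\sigma)\prod_{i=1}^{n}h_{\sigma(i),i},
\end{equation*}
the term of $\sigma$ tends to $0$ unless $X_i\cdot(X_{\sigma(i)}-X_i)=0$ for every $i$. In that case Pythagoras' theorem gives
\begin{equation*}
\sum_{i=1}^{n}\|X_{\sigma(i)}-X_i\|^2=\sum_{i=1}^{n}\left(\|X_{\sigma(i)}\|^2-\|X_i\|^2\right)=0 .
\end{equation*}
Since the samples are distinct, $\sigma$ is then the identity, whose term is $g(x_0)^n$.\quad$\Box$

\medskip
\textbf{Remark~1.}~~\emph{Theorem~2.1 contains \cite[Theorem~2.3]{WCY}, which asserts that suitable $W_i$ and $b_i$ exist under four further hypotheses: $g$ is positive, $d\geq2$, the samples are nonzero, and they are listed in inverse lexicographical order. None of these is needed. Nor do we use that $g$ is continuous or bounded, or that it attains a maximum.}

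\medskip
\textbf{Remark~2.}~~\emph{The proof in \cite{WCY} proceeds through strict diagonal dominance, although this is not part of the statement. Our matrix need not have that property: for $X_1=(1,0)^T$ and $X_2=(1,1)^T$ one has $h_{21}=h_{11}=h_{22}$ for every $k$. If dominance is wanted, it suffices to move the origin. Take $Z$ outside the finitely many hyperplanes $(X_i-Z)\cdot(X_j-X_i)=0$, $i\neq j$, and put $W_i=k(X_i-Z)$ and $b_i=x_0-W_i\cdot X_i$. Then $h_{ji}=g\big(x_0+k(X_i-Z)\cdot(X_j-X_i)\big)$, so $\mathbf{H}\to g(x_0)\mathbf{I}$.}

\medskip
An algorithm requires a definite value of $k$. One is available when $g$ satisfies an exponential bound.

\medskip
\textbf{Theorem~2.2.}~~\emph{Let $g:\mathbb{R}\to\mathbb{R}$ satisfy $g(x_0)\neq0$ and}
\begin{equation}\label{eq:decay}
|g(x_0+u)|\leq 2|g(x_0)|\,e^{u}\qquad(u\in\mathbb{R}).
\end{equation}
\emph{Suppose that $\|X_i-X_j\|\geq q>0$ for $i\neq j$. Then the choice (\ref{eq:weights}) makes $\mathbf{H}$ nonsingular for every $k\geq 2q^{-2}\ln(2n)$.}

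\medskip
\textbf{Proof.}~~Let $\mathbf{D}$ be the diagonal matrix with entries $e^{k\|X_i\|^2/2}$. Every diagonal entry of $\mathbf{D}^{-1}\mathbf{H}\mathbf{D}$ equals $g(x_0)$. For $j\neq i$, the bound (\ref{eq:decay}) and the identity
\begin{equation*}
2X_i\cdot(X_j-X_i)=\|X_j\|^2-\|X_i\|^2-\|X_j-X_i\|^2
\end{equation*}
give
\begin{equation*}
\left|(\mathbf{D}^{-1}\mathbf{H}\mathbf{D})_{ji}\right|
=e^{k(\|X_i\|^2-\|X_j\|^2)/2}\,|h_{ji}|
\leq 2|g(x_0)|\,e^{-k\|X_j-X_i\|^2/2}\leq\frac{|g(x_0)|}{n}.
\end{equation*}
Thus $\mathbf{H}$ is similar to a strictly diagonally dominant matrix, and is therefore nonsingular.\quad$\Box$

\medskip
\textbf{Remark~3.}~~\emph{With $x_0=0$, condition (\ref{eq:decay}) holds for the Gaussian $g(x)=e^{-x^2}$, because $-u^2\leq u+1/4$ and $e^{1/4}<2$. It also holds for the logistic function $g(x)=1/(1+e^{-x})$, because $g(u)\leq e^u=2g(0)e^u$.}

\section{Learning algorithm and its complexity}

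Theorem~2.2 yields the following replacement for the first phase of EELM. The computation of the output weights is the same as in \cite{WCY}.

\medskip
\textbf{Algorithm:}~~The input consists of samples $(X_j,t_j)$, $j=1,\dots,n$, with distinct $X_j$, a number of nodes $n_0$ with $2\leq n_0\leq n$, and the Gaussian or logistic function $g$.

\emph{Step}~1:~~Compute $q=\min_{1\leq i<j\leq n_0}\|X_i-X_j\|$ and $k=2q^{-2}\ln(2n_0)$. Set $W_i=kX_i$ and $b_i=-k\|X_i\|^2$ for $i=1,\dots,n_0$.

\emph{Step}~2:~~Form the $n\times n_0$ matrix $\mathbf{H}$ and return $\beta=(\mathbf{H}^T\mathbf{H})^{-1}\mathbf{H}^TT$.

\medskip
By Theorem~2.2 and Remark~3, the first $n_0$ rows of $\mathbf{H}$ form a nonsingular matrix. So $\mathbf{H}$ has full column rank and Step~2 is well defined.

Step~1 takes $\mathcal{O}(n_0^2d)$ operations, which is within the $\mathcal{O}(nn_0d)$ cost of forming $\mathbf{H}$. If a positive lower bound for $q$ is known in advance, it takes $\mathcal{O}(n_0d)$. When $\|X_i\|\leq R$ for all $i$, the parameters satisfy
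\begin{equation*}
\|W_i\|\leq 2Rq^{-2}\ln(2n_0),\qquad |b_i|\leq 2R^2q^{-2}\ln(2n_0),
\end{equation*}
whatever the dimension.

\section{Discussions and conclusions}

We have proved the nonsingularity theorem behind EELM using only the definition of the determinant and Pythagoras' theorem. The argument compares with earlier ones as follows.

\begin{enumerate}
\item[(1)] The proof in \cite{WCY} needs a lexicographical order, a sorting theorem, a maximum of $g$, scales computed from neighbouring gaps, and the diagonal dominance criterion. None of these occurs in the proof of Theorem~2.1.

\item[(2)] The shortest form of the classical argument known to us has two stages. One first proves that some $W$ separates the samples. One then takes $W_i=kW$ and $b_i=x_0-kW\cdot X_i$, and lets $k\to\infty$. This is also brief, but its weights depend on an existence lemma, and they become explicit only after a further construction or search. Theorem~2.1 keeps the limit and replaces the first stage by a one-line identity. Its weights are given by the single formula (\ref{eq:weights}) for every set of samples.

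\item[(3)] The argument of \cite{KH} also avoids a projection, but it restricts the samples so that every nondiagonal \emph{entry} can be controlled. It is enough to control every nondiagonal \emph{term of the determinant}, and for this the samples only have to be distinct.
\end{enumerate}

Two difficulties are raised at the end of \cite{WCY}: the powers of ten in the sorting vector overflow in high dimension, and sigmoidal functions are not covered. The algorithm of Section~3 has no sorting vector, and it covers the logistic function. Its guarantee concerns rank in exact arithmetic. We have run no experiments, and we make no claim about conditioning or prediction accuracy.

\end{document}
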